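\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Structure Blind Learning of Tree Ensembles\\ under Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree ensemble, such as a random forest or a gradient boosted model, sends its input to one leaf of each tree and outputs the sum of the values stored there. Under a subexponential hardness assumption for learning with errors, not even one tree can be PAC learned in polynomial time. We show that this hardness is confined to an exceptional set of leaf values. If the $s$ leaf values satisfy a quantitative dissociation condition, which holds with high probability after even an exponentially small random perturbation, then the ensemble can be learned in polynomial time from random examples under every input distribution. The number, depth and shape of the trees are arbitrary, and no queries are made. For axis aligned splits on $n$ features our predictor may abstain but is never wrong, on any input. It abstains with probability at most $\epsilon$ after $O(ns/\epsilon)$ examples, which is optimal for such predictors. For oblique splits, and more generally for threshold circuits of any depth whose gates all feed a linear output, we obtain a polynomial mistake bound. The algorithms read $O(s^2\log s)$ bits of each label. We prove that for no fixed $\gamma>0$ do $s^{1-\gamma}$ bits suffice, unless Boolean decision trees are learnable in the worst case.
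\end{abstract}

\section{Introduction}\label{sec:intro}

Sums of regression trees \cite{breiman,friedman} are among the most widely used predictors, but little is known about learning them efficiently from random examples. For a single Boolean tree with $s$ leaves on $n$ variables, the best distribution free algorithm takes time $n^{O(\log s)}$ \cite{eh}. Vardi \cite{vardi} recently ruled out polynomial time, assuming subexponential hardness of learning with errors (LWE). The hard trees have only two leaf values, whereas the leaves of a regression ensemble hold arbitrary real numbers. This leaves the following question.
\begin{quote}
\emph{Is there a polynomial time algorithm which learns every tree ensemble, under every input distribution, for all but an exceptional set of leaf values?}
\end{quote}
For one tree the answer is yes, because the label then identifies the leaf. Tram\`er et al.\ \cite{tramer} used this fact to extract single trees with queries, and suggested that ensembles may be more resistant since only an aggregate is shown. For neural networks with a clipped output, Daniely and Vardi \cite{dv} studied the corresponding question and answered it negatively. We answer it positively for tree ensembles, given labels with polynomially many bits, and give evidence that this many bits cannot be avoided.

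Our starting point is the work of Murray and Tanner \cite{mt} on encoder blind compressed sensing. They observe products $y=Ac$ in which both the binary matrix $A$ and the real vector $c$ are unknown. If $c$ is dissociated, meaning that its subset sums are distinct, then a coincidence among the entries of $y$ can only come from a coincidence in $A$. The measurements therefore describe the matrix which produced them. A sample labelled by a tree ensemble has this form: the rows of $A$ are the examples, the columns are the leaves, and $c$ lists the leaf values. The resemblance extends to the construction of $A$. The encoder of \cite{mt} is built from groups of columns with disjoint supports, and each tree contributes such a group.

Two obstacles prevent a direct transfer. First, labels need not repeat, since $n$ trees of depth one already produce $2^n$ different values. We therefore replace equalities between two labels by integer relations among many, such as $f(00)+f(11)=f(01)+f(10)$ for two such trees. Second, the recovery of $A$ in \cite{mt} rests on expansion, while here an adversary chooses $A$ through the trees and the distribution. The relations determine only the column space of $A$. Our main observation is that the column space is enough for prediction, so that no leaf, split or tree ever has to be found.

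Section \ref{subsec:ensembles} defines the ensembles and Section \ref{subsec:model} the assumption on their leaf values. The results are stated in Section \ref{subsec:summary} and compared with earlier work in Section \ref{subsec:related}.

\subsection{Tree ensembles and binary encoders}\label{subsec:ensembles}

All our targets have the form
\[
f(x)=\langle c,a(x)\rangle,\qquad a(x)\in\{0,1\}^{\Lambda},\quad c\in\R^{\Lambda},\quad |\Lambda|\le s,
\]
where $s\ge2$. We call the elements of $\Lambda$ leaves and $a(x)$ the \emph{pattern} of $x$. The learner knows none of $\Lambda$, $a$ and $c$. We consider two kinds of pattern map.

\begin{definition}[\textbf{Box ensemble}]\label{def:box}
A box is a product of $n$ intervals, which need not be closed or bounded. A box ensemble consists of one or more partitions of $\R^n$ into boxes. Its leaves are the cells of these partitions, counted separately for each partition, and $a_\ell(x)=1$ iff $x$ lies in the cell $\ell$.
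\end{definition}

Any sum of decision trees with tests of the form $x_i\le\theta$ is a box ensemble. The definition also allows partitions which no tree produces.

\begin{definition}[\textbf{Threshold ensemble}]\label{def:thr}
A threshold ensemble consists of gates $g_1,\dots,g_k:\{0,1\}^n\to\{0,1\}$, with $k\le2s$, and a set of leaves $\Lambda\subseteq[k]$, subject to two conditions.
\begin{itemize}
\item Each $g_j(x)$ is a linear threshold function, with arbitrary real weights, of $(x,g_1(x),\dots,g_{j-1}(x))$.
\item Every gate, and also the constant function $1$, is a linear combination of the functions $g_\ell$, $\ell\in\Lambda$.
\end{itemize}
Its pattern map is $a(x)=(g_\ell(x))_{\ell\in\Lambda}$.
\end{definition}

Bounded integer features are covered by writing them in binary. The following are threshold ensembles.
\begin{itemize}
\item \textbf{Oblique forests}, in which each node tests an arbitrary halfspace. The gates are the indicators of the nodes. On a finite domain, the conjunction of a parent's indicator with a halfspace is a threshold function of $x$ and that indicator. Each node is the sum of the leaves below it.
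\item \textbf{Weighted sums of halfspaces} with a constant term, that is, threshold networks with one hidden layer and a linear output.
\item \textbf{Residual threshold networks of any depth.} Here $h_0=x$, $h_l=h_{l-1}+B_l\,\mathrm{step}(A_lh_{l-1}-\theta_l)$ and $f=c_0+v^Th_L$. The constant, the input bits and the hidden units are all leaves, and $c=(c_0,v,B_1^Tv,\dots,B_L^Tv)$.
\end{itemize}

\subsection{The Dissociated Leaf (DL) model}\label{subsec:model}

The dissociation condition used in \cite{mt} says that $\langle u,c\rangle\ne0$ for all nonzero $u$ with entries in $\{-1,0,1\}$. We need larger coefficients and a margin. Throughout the paper
\[
H:=2^s(s+2)!\,.
\]

\begin{definition}[\textbf{$(s,\eta)$-dissociated vector}]
For $\eta>0$, a vector $c\in\R^\Lambda$ is $(s,\eta)$-dissociated if $|\langle u,c\rangle|>2H\eta$ for every nonzero $u\in\Z^\Lambda$ with $\|u\|_\infty\le H$.
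\end{definition}

The condition is preserved when coordinates are deleted or $\eta$ is decreased. It is also generic.

\begin{lemma}[\textbf{Perturbed leaf values are dissociated}]\label{lem:generic}
Let the entries of $c$ be independent, with densities bounded by $\phi$. The probability that $c$ is not $(s,\eta)$-dissociated is at most $4H\eta\phi(2H+1)^s$.
\end{lemma}

Appendix \ref{app:relations} contains the proof. For $\phi\ge1/2$, a failure probability of $\delta$ is thus achieved with $\log(1/\eta)=O(s^2\log s+\log(\phi/\delta))$.

\begin{definition}[\textbf{DL model}]\label{def:model}
An ensemble belongs to $\mathrm{DL}(s,\eta)$ if it has at most $s$ leaves and $c$ is $(s,\eta)$-dissociated. The learner is given $n$, $s$ and the rational number $\eta$. An example is a pair $(x,y)$ in which $y$ is any rational number with $|y-f(x)|\le\eta$. A prediction $\hat y$ at $x$ is \emph{correct} if $|\hat y-f(x)|\le H\eta$.
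\end{definition}

Distinct values of $f$ are more than $2H\eta$ apart, so a correct prediction is closer to $f(x)$ than to any other value of $f$. Running times count bit operations. By polynomial time we mean polynomial in $n$, $s$, the number of examples, and the bit lengths of $\eta$ and of the data.

\subsection{Summary of contributions}\label{subsec:summary}

We introduce Relation Based Prediction (RBP), in a version B-RBP for box ensembles and a version T-RBP for threshold ensembles. Both are deterministic.

\begin{theorem}\label{thm:main}
Let $f\in\mathrm{DL}(s,\eta)$, let $\cD$ be any distribution on its inputs, and let $\epsilon,\delta\in(0,1)$. Suppose that $f$ is a box ensemble in Statements 1--3 and a threshold ensemble in Statement 4. Both versions of RBP train and predict in polynomial time, with the guarantees below.
\begin{enumerate}
\item \textbf{B-RBP is never wrong:} for every set of examples and every $x\in\R^n$, it either abstains at $x$ or predicts correctly.
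\item \textbf{B-RBP rarely abstains:} given $m\ge(10ns+2\ln(1/\delta))/\epsilon$ independent examples from $\cD$, with probability at least $1-\delta$ the set on which it abstains has mass at most $\epsilon$.
\item \textbf{B-RBP learns online:} if each feature takes at most $q$ values, and a label is supplied after each abstention, then it abstains at most $2nqs$ times on any sequence of inputs.
\item \textbf{T-RBP learns oblique ensembles:} if a label is supplied after each prediction, then it makes at most $K=\poly(n,s)$ incorrect predictions on any sequence of inputs. From $O(\epsilon^{-1}K\log(K/\delta))$ independent examples it yields, with probability at least $1-\delta$, a predictor which is correct outside a set of mass $\epsilon$.
\end{enumerate}
If the labels are exact then ``correct'' may be replaced by ``equal to $f(x)$'' throughout.
\end{theorem}

Combining the theorem with Lemma \ref{lem:generic}, and taking $\eta$ small enough that also $H\eta\le\epsilon$, answers the opening question.

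\begin{corollary}[\textbf{Smoothed forests are learnable under every distribution}]\label{cor:smoothed}
Take any axis aligned or oblique forest on $\{0,1\}^n$ with $s$ leaves and leaf values in $[-1,1]$. Add to each value an independent uniform variable on $[-\sigma,\sigma]$, where $0<\sigma\le1$. With probability at least $1-\delta$ the resulting function $f$ has the following property for all distributions $\cD$ simultaneously. From examples whose labels are rounded to $O(s^2\log s+\log\frac{1}{\sigma\epsilon\delta})$ bits, RBP computes in time $\poly(n,s,1/\epsilon,\log\frac1{\sigma\delta})$ a predictor $h$ which, with probability at least $1-\delta$, satisfies $\prob_{x\sim\cD}(|h(x)-f(x)|>\epsilon)\le\epsilon$.
\end{corollary}

Here an abstention is replaced by an arbitrary guess. Our second theorem limits how far the sample size and the precision can be reduced.

\begin{theorem}\label{thm:limits}
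\leavevmode
\begin{enumerate}
\item \textbf{The sample size of B-RBP is optimal:} let $2\le s\le2^{n/2}$ and $\epsilon\le1/4$. Suppose a learner uses $m$ exactly labelled examples and, for every single tree on $\{0,1\}^n$ in $\mathrm{DL}(s,\eta)$ and every distribution, returns with probability at least $3/4$ a predictor which is nowhere incorrect and abstains on mass at most $\epsilon$. Then $m>ns/(128\epsilon)$.
\item \textbf{Polynomially many label bits are needed:} fix $\gamma\in(0,1)$. Suppose an algorithm $\cL$ trains and predicts in time $\poly(n,s)$ and has the following property for every axis aligned forest on $\{0,1\}^n$ with $s$ leaves. With probability at least $0.99$ over uniform $c\in[-1,1]^s$, for every distribution $\cD$, given labels rounded to the nearest multiple of $2^{-\lfloor s^{1-\gamma}\rfloor}$, it returns with probability at least $0.99$ a predictor $h$ with $\prob_{x\sim\cD}(|h(x)-f(x)|>1/4)\le1/10$. Then Boolean decision trees with at most $N$ leaves on $N$ variables are PAC learnable in time $\poly(N)$, with $\epsilon=\delta=1/10$.
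\end{enumerate}
\end{theorem}

By \cite[Section 3.3]{vardi}, the conclusion of Statement 2 is false if, for some rational $\beta\in(1/2,1)$, decisional LWE in dimension $d$ with modulus $d^2$, and with the noise and sample parameters given there, has no distinguisher of advantage above $1/10$ running in time $2^{O(d^\beta)}$. We add four comments.
\begin{itemize}
\item \textbf{Only the leaf values are constrained:} the trees and the distribution may be chosen after $c$ is seen. There is no assumption on margins, on the masses of the leaves, or on the rank of the leaf indicators.
\item \textbf{Distribution shift:} Statement 1 of Theorem \ref{thm:main} covers inputs outside the support of $\cD$. A change of distribution can cause abstentions but not errors.
\item \textbf{The gain is also statistical:} without dissociation, Statements 1 and 2 of Theorem \ref{thm:main} cannot hold together for any algorithm. The zero function differs at only one point from the indicator of that point, which is a tree with $n+1$ leaves. A predictor which is never wrong must then abstain at every unseen point of the cube.
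\item \textbf{Scope:} our predictors are not themselves forests. The precision required far exceeds that of floating point implementations, and label noise above $\eta$ is not covered. The results concern real valued outputs: if a Boolean tree is perturbed and only its rounded output is shown, the worst case hardness remains.
\end{itemize}

\subsection{Related work}\label{subsec:related}

With membership and equivalence queries, sums of Boolean decision trees are learnable as multiplicity automata \cite{bbbkv}. From random examples, polynomial time results for typical instances have restricted the distribution. Random trees of logarithmic depth are learnable under the uniform distribution \cite{js}, and all trees are learnable under a randomly perturbed product distribution \cite{kt,kst}. Under arbitrary distributions, random Boolean trees are hard for statistical query algorithms \cite{aekr}. For ensembles with generic leaf values we know only two elementary distribution free methods. Regression on all short conjunctions is exponential in the depth. Learning one box per observed label, with the closure algorithm \cite{hsw}, is exponential in the number of trees. B-RBP reduces to the closure algorithm when there is one tree.

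In learning theory, the closest use of generic coefficients is by Kocaoglu et al.\ \cite{ksdk}. They learn a sum of $s$ parities with dissociated coefficients in time $\poly(n,2^s)$ under the uniform distribution. The hardness results for ReLU networks with random or smoothed weights \cite{dv,dsv} use a nonlinearity at the output, and removing it is listed as an open question in \cite{dv}. Theorem \ref{thm:main} shows that for one hidden layer of threshold units, generic output weights and a linear output, there is no such hardness result at polynomial precision. We make no claim about ReLU units. Predictors which abstain rather than err were introduced by Rivest and Sloan \cite{rs}, and Statement 3 is a KWIK bound in the sense of \cite{kwik}.

Several of our tools are borrowed. Integer relations are found by lattice reduction \cite{lll,lo}, which has been applied to noiseless learning problems in, for example, \cite{gkz,szb}. Lemma \ref{lem:relate} is a worst case, real valued form of the first step of the attack of Nguyen and Stern on the hidden subset sum problem \cite{ns}. Their second step, and its improvement in \cite{cg}, recovers the binary matrix when that matrix is random. This is the step we do without. T-RBP uses the standard semidefinite relaxation of binary constraints, applied to binary factorisation in \cite{kueng}, and the ellipsoid method as an online learner \cite{maass}, with updates in the style of the structured perceptron \cite{collins}. Geometric weights that turn a threshold circuit into a quadratic energy are familiar from the theory of Hopfield networks \cite{so}. Lemma \ref{lem:compress} uses the stable compression argument of \cite{bhmz}, and the precision bound uses random subset sums much as \cite{pensia} does for network pruning. To our knowledge the new ingredients are Lemmas \ref{lem:spans} and \ref{lem:objective}, which pass from the column space to a prediction, and the reduction in Section \ref{subsec:prooflimits}.

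\section{Relation Based Prediction (RBP)}\label{sec:alg}

\subsection{Overview of the RBP algorithm}

RBP keeps a list of $r\le s$ examples, called \emph{anchors}, whose patterns are linearly independent. Let $M\in\{0,1\}^{\Lambda\times r}$ have these patterns as its columns, and let $\bar y\in\Q^r$ hold their labels. The algorithm knows $\bar y$ but never computes $M$. If $a(x)=Mz$ we call $z$ the \emph{coordinate vector} of $x$. In that case $f(x)=\langle z,M^Tc\rangle$, which is approximated by $\langle z,\bar y\rangle$.

There are therefore two tasks. The first is to find the coordinate vector of a labelled example, which Section \ref{subsec:relations} does using only the labels. The second is to find that of an unlabelled input. This is done for box ensembles in Section \ref{subsec:spans} and for threshold ensembles in Section \ref{subsec:sdp}.

\subsection{Integer relations and anchors}\label{subsec:relations}

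Given a rational basis of a lattice of rank $r+1$, the LLL algorithm \cite{lll} finds in polynomial time a nonzero lattice vector at most $2^{r/2}$ times as long as the shortest one. Algorithm \ref{alg:relate} uses it to compare a new label $y$ with those of the anchors.

\begin{algorithm}[h]
\caption{RELATE$(\bar y,y)$}\label{alg:relate}
\begin{algorithmic}[1]
\STATE $L\leftarrow\{(\alpha_0,\dots,\alpha_r,\ \eta^{-1}(\alpha_0y+\sum_{j=1}^r\alpha_j\bar y_j)):\alpha\in\Z^{r+1}\}$
\STATE Run LLL on $L$, obtaining a nonzero vector $v$ with coefficients $\alpha$
\IF{$\|v\|_2\le H/(s+1)$}
\STATE Return $z=-(\alpha_1,\dots,\alpha_r)/\alpha_0$
\ELSE
\STATE Return NEW
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{Relations among labels are relations among patterns}]\label{lem:relate}
Let $f\in\mathrm{DL}(s,\eta)$, let the columns of $M$ be linearly independent, and let $(x,y)$ be an example.
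\begin{enumerate}
\item If $a(x)$ is in the column space of $M$ then RELATE returns the coordinate vector of $x$. Otherwise it returns NEW.
\item If $a(x)=Mz$ then each entry of $z$ has magnitude at most $s!$ and denominator at most $s!$. The prediction $\langle z,\bar y\rangle$ is correct at $x$, and it equals $f(x)$ if the labels are exact.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:relations}. To \emph{factorise} a sample, we start with no anchors and call RELATE on each example in turn. When it returns NEW, the example becomes an anchor with coordinate vector $e_{r+1}$, and a zero is appended to all earlier coordinate vectors. By induction, we end with known vectors $z^1,\dots,z^m$ satisfying $a(x^t)=Mz^t$.

\subsection{One sided spans and box ensembles}\label{subsec:spans}

Given a factorised sample and an input $x$, define the subspace
\[
E(x):=\bigcap_{i=1}^n\Big(\spn\{z^t:x^t_i\le x_i\}\cap\spn\{z^t:x^t_i\ge x_i\}\Big).
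\]
A box which misses $x$ lies strictly to one side of it in some coordinate, so the examples on the other side all miss that box too. The intersection therefore removes every leaf not containing $x$, although we do not know which of the $2n$ subspaces removes which leaf. One leaf per partition survives.

\begin{lemma}[\textbf{One sided spans isolate the pattern}]\label{lem:spans}
For a box ensemble, every $z\in E(x)$ satisfies $Mz=\langle\one,z\rangle\,a(x)$. Moreover $E(x)\ne\{0\}$ iff for all $i\in[n]$
\begin{equation}\label{eq:covered}
a(x)\in\spn\{a(x^t):x^t_i\le x_i\}\cap\spn\{a(x^t):x^t_i\ge x_i\}.
\end{equation}
\end{lemma}

This is also proved in Appendix \ref{app:relations}. Since $M$ is injective, a nonzero $z\in E(x)$ has $\langle\one,z\rangle\ne0$, and so Algorithm \ref{alg:box} is well defined.

\begin{algorithm}[h]
\caption{B-RBP$\big((x^t,y^t)_{t=1}^m,\,x\big)$}\label{alg:box}
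\begin{algorithmic}[1]
\STATE Factorise the sample, obtaining $\bar y$ and $z^1,\dots,z^m$
\STATE Compute $E(x)$ by Gaussian elimination over $\Q$
\IF{$E(x)$ contains a nonzero vector $z$}
\STATE Return $\langle z,\bar y\rangle/\langle\one,z\rangle$
\ELSE
\STATE Abstain
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Using a semidefinite relaxation for oblique splits}\label{subsec:sdp}

With oblique splits there is no short list of directions to intersect over. Instead we learn an objective whose maximiser reveals the coordinate vector. Fix the anchors, and let $\cZ$ be a set of coordinate vectors of inputs which includes $e_1,\dots,e_r$. Define
\[
\cP(\cZ):=\{Y\in\aff\{zz^T:z\in\cZ\}:Y\succeq0\}.
\]
Every matrix in this set inherits from the examples the identities $g_j^2=g_j$, even though we cannot write those identities down. Put $\tilde x:=(1,x)$ and
\[
B:=(n+2s)!,\qquad C:=4sB^2,\qquad \Omega:=32s^2(s!)^3B(C+1)^{2s}.
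\]
Inner products and norms of tensors are taken entrywise.

\begin{lemma}[\textbf{A linear objective selects the pattern}]\label{lem:objective}
Consider a threshold ensemble and a fixed nonempty list of anchors. For every $\cZ$ as above, the entries of each $Y\in\cP(\cZ)$ have magnitude at most $(s!)^2$. Furthermore there is a tensor $W^*\in\R^{(n+1)\times r\times r}$, independent of $\cZ$ and with $\|W^*\|_\infty\le\Omega$, such that
\[
\langle W^*,\tilde x\otimes(zz^T-Y)\rangle\ \ge\ 4(s!)^2\,\|Y\one-z\|_\infty
\]
for all $Y\in\cP(\cZ)$ and all $x,z$ with $a(x)=Mz$.
\end{lemma}

Appendix \ref{app:objective} gives the proof. We search for $W^*$ using two standard facts about the ellipsoid method.

\begin{itemize}
\item[(F1)] Consider a semidefinite program with rational data. Suppose we know a rational feasible point and two positive rational radii such that, within the affine space of the equality constraints, the feasible set lies between the balls of these radii about that point. Then a rational feasible point with value within $1$ of the optimum can be found in time polynomial in the bit length of all these data (\cite{gls}, see also \cite[Theorem 1.1]{dkv}).
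\item[(F2)] In dimension $d\ge2$, and for integers $\Omega,\Gamma\ge1$, one can maintain a rational vector $W$ of bit length $\poly(d,\log\Omega\Gamma)$, updating it in polynomial time on receipt of a rational vector $V$, with the following guarantee. Suppose there is a $W^*$ with $\|W^*\|_\infty\le\Omega$ such that every $V$ received satisfies $\|V\|_1\le\Gamma$, $\langle W^*,V\rangle\ge2$, and $\langle W,V\rangle\le1$ for the current $W$. Then there are $O(d^2\log(d\Omega\Gamma))$ updates.
\end{itemize}

For (F2), let $W$ be the centre in the finite precision central cut method \cite[Section 3.2]{gls}, started from the ball of radius $d(\Omega+1)$. Each retained halfspace $\{W':\langle W',V\rangle\ge\langle W,V\rangle\}$ contains the cube of radius $1/\Gamma$ about $W^*$, and each cut multiplies the volume by at most $e^{-1/(5d)}$.

Fact (F1) applies to $\cP(\cZ)$. Indeed $I/r$ is the average of the matrices $e_je_j^T$, and every symmetric matrix within Frobenius distance $1/r$ of it is positive semidefinite. Lemma \ref{lem:objective} supplies the outer radius.

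Algorithm \ref{alg:thr} describes one round of T-RBP. Its \emph{state} consists of the anchors, the set $\cZ$ and the ellipsoid. In the first round it predicts $0$ and executes line 6. This is legitimate because patterns are nonzero, the constant $1$ being a linear function of them.

\begin{algorithm}[h]
\caption{One round of T-RBP, on input $x$}\label{alg:thr}
\begin{algorithmic}[1]
\STATE Use (F1) to find $Y\in\cP(\cZ)$ maximising $\langle W,\tilde x\otimes Y\rangle$ to within $1$
\STATE Round each entry of $Y\one$ to the nearest rational with denominator at most $s!$, obtaining $\hat z$
\STATE Predict $\langle\hat z,\bar y\rangle$ and receive the label $y$
\STATE $z\leftarrow$ RELATE$(\bar y,y)$
\IF{$z=$ NEW}
\STATE Add $(x,y)$ to the anchors, set $\cZ\leftarrow\{e_1,\dots,e_r\}$ for the new $r$, and restart (F2) with $d=(n+1)r^2$, $\Omega$ as above and $\Gamma=2(n+1)s^2(s!)^2$
\ELSIF{$z\ne\hat z$ and $zz^T\notin\cP(\cZ)$}
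\STATE $\cZ\leftarrow\cZ\cup\{z\}$
\ELSIF{$z\ne\hat z$}
\STATE Update $W$ by (F2) with $V=\tilde x\otimes(zz^T-Y)$
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees for RBP under the DL model}\label{sec:theory}

\subsection{Proof of Theorem \ref{thm:main}}

We need one probabilistic lemma, which is proved in Appendix \ref{app:support}.

\begin{lemma}[\textbf{One sided spans generalise}]\label{lem:compress}
Fix a pattern map with at most $s$ coordinates. Let $x^1,\dots,x^m$ be independent draws from $\cD$, with $m\ge(10ns+2\ln(1/\delta))/\epsilon$. With probability at least $1-\delta$, the set of inputs $x$ for which \eqref{eq:covered} fails for some $i$ has mass at most $\epsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Statements 1 and 2.} By Lemma \ref{lem:relate} the factorisation is valid. If B-RBP does not abstain, then $z/\langle\one,z\rangle$ is the coordinate vector of $x$ by Lemma \ref{lem:spans}. By Lemma \ref{lem:relate} the prediction is correct, and exact when the labels are. The algorithm abstains precisely when \eqref{eq:covered} fails for some $i$, so Statement 2 follows from Lemma \ref{lem:compress}. The work consists of $m$ calls to LLL and linear algebra on rationals of $O(s\log s)$ bits, which takes polynomial time.

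\emph{Statement 3.} For each feature $i$ and each value $\theta$ it can take, consider the spans of the patterns of the stored examples with $x^t_i\le\theta$ and with $x^t_i\ge\theta$. The dimensions of these subspaces never decrease, and they sum to at most $2nqs$. After an abstention at $x$, the failure of \eqref{eq:covered} shows that storing $x$ increases one of them.

\emph{Statement 4.} In a round which leaves the state unchanged we have $M\hat z=a(x)$, so the prediction is correct, and exact when the labels are. It is enough to bound the number of changes of state. Line 6 runs at most $s$ times. Consider a period in which the anchors are fixed, and let $W^*$ be the tensor which Lemma \ref{lem:objective} provides for them. As $zz^T\succeq0$, each execution of line 8 increases the dimension of $\aff\{zz^T:z\in\cZ\}$. Hence line 8 runs at most $s^2$ times in the period.

Suppose that line 10 runs. Then $zz^T\in\cP(\cZ)$, so the choice of $Y$ gives $\langle W,V\rangle\le1$, and the bound on entries in Lemma \ref{lem:objective} gives $\|V\|_1\le\Gamma$. Distinct rationals with denominators at most $s!$ differ by at least $(s!)^{-2}$. The entries of $z$ are such rationals and $\hat z\ne z$, so $\|Y\one-z\|_\infty\ge\frac12(s!)^{-2}$. Lemma \ref{lem:objective} now yields $\langle W^*,V\rangle\ge2$. By (F2), line 10 runs $O(n^2s^4\log(ns\Omega\Gamma))$ times in the period. Since $\log(ns\Omega\Gamma)=O(s(n+s)\log(n+s))$, the state changes at most
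\[
K=O\big(n^2s^6(n+s)\log(n+s)\big)
\]
times in all. Each round takes polynomial time by (F1) and (F2), with line 2 computed by continued fractions.

For random examples we use the usual conversion \cite{angluin}. Run T-RBP until $m_0=\lceil\epsilon^{-1}\ln((K+1)/\delta)\rceil$ consecutive examples leave the state unchanged, and return the predictor of that state. This takes at most $(K+1)m_0$ examples. A state with $\prob_{x\sim\cD}(M\hat z\ne a(x))>\epsilon$ survives $m_0$ fresh examples with probability at most $\delta/(K+1)$. At most $K+1$ states occur, and a union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}\label{subsec:prooflimits}

\begin{proof}[Proof of Statement 1]
Let $d=\lfloor\log_2(s-1)\rfloor$, so that $s/2\le2^d\le s-1$ and $d\le n/2$. Fix an $(s,\eta)$-dissociated vector with $2^d+1$ entries, for instance $c_j=3H\eta(H+1)^j$. Let $f$ be the complete tree on the first $d$ features, with all but one of these entries as its leaf values.

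Consider the $P=2^d(n-d)\ge ns/4$ points $p=(v,e_i)$, where $v\in\{0,1\}^d$ and $i\in[n-d]$. Let $\cD$ give each of them mass $4\epsilon/P$ and put the remaining mass on the origin. Obtain $f_p$ from $f$ by splitting leaf $v$ on feature $d+i$ and giving the spare value to the side $x_{d+i}=1$. Both trees belong to $\mathrm{DL}(s,\eta)$. On the support of $\cD$ they differ only at $p$, and there by more than $2H\eta$.

Suppose $m\le ns/(128\epsilon)$. Then each $p$ appears in the sample with probability at most $1/8$. When the target is $f$, with probability at least $3/4$ the learner predicts correctly at $3/4$ or more of the $P$ points. By averaging, there is a $p$ at which it predicts correctly with probability at least $9/16$. With probability at least $7/16$ it does so without having seen $p$. When the target is $f_p$, the same samples and random bits produce the same prediction, which is now incorrect. This contradicts a failure probability of at most $1/4$.
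\end{proof}

For Statement 2 we make random leaf values add up to Boolean ones. The tool is the next lemma, derived in Appendix \ref{app:support} from a theorem of Lueker.

\begin{lemma}[\textbf{Choosing one value from each pair}]\label{lem:pairs}
There is a constant $\kappa>0$ such that the following holds for all sufficiently large even $T$ and each $t\in\{0,1\}$. Let $c_{j,0},c_{j,1}$, $j\in[T]$, be independent and uniform on $[-1,1]$. With probability at least $1-2^{-\kappa T}$ there is a $\xi\in\{0,1\}^T$ with $|\sum_jc_{j,\xi_j}-t|\le2^{-\kappa T}$.
\end{lemma}

\begin{proof}[Proof of Statement 2]
We may assume that $N$ is large. Let $\tau$ be an unknown Boolean tree on $N$ variables and $\cD_0$ an unknown distribution. After splitting leaves if necessary, $\tau$ has exactly $N$ leaves. Write $\ell(x)\in[N]$ for the leaf reached by $x$, and $t_\ell$ for the label of leaf $\ell$. Set
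\[
T=2N^{\lceil1/\gamma\rceil},\qquad n=N+NT,\qquad s=2NT,\qquad b=\lfloor s^{1-\gamma}\rfloor.
\]
As $T^\gamma\ge N$, we have $b\le(2N)^{1-\gamma}T/N=o(T)$. Hence $2^{-\kappa T}<2^{-b-1}\le1/4$ and $N2^{-\kappa T}\le0.01$.

Our learner for $\tau$ draws one uniform string $\xi\in\{0,1\}^{N\times T}$. It turns each example $(x,\tau(x))$ into $((x,\xi),\tau(x))$ and runs $\cL$ with parameters $n,s$, halting it at its time bound, to obtain $h$. It returns the classifier which outputs $1$ iff $h(x,\xi)\ge1/2$. All this takes time $\poly(N)$.

For the analysis, consider a forest of $T$ trees. Tree $j$ is a copy of $\tau$ in which each leaf $\ell$ is split on the variable $\xi_{\ell,j}$. Give its $s$ leaves independent uniform values $c_{\ell,j,0},c_{\ell,j,1}\in[-1,1]$. The forest computes
\[
f(x,\xi)=\sum_{j=1}^Tc_{\ell(x),j,\xi_{\ell(x),j}}.
\]
Given $c$, and independently for each $\ell$, draw the row $\Xi_\ell$ uniformly from the strings with
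\[
\Big|\sum_jc_{\ell,j,\Xi_{\ell,j}}-t_\ell\Big|\le2^{-\kappa T},
\]
or uniformly from $\{0,1\}^T$ if there is no such string. Exchanging $c_{\ell,j,0}$ with $c_{\ell,j,1}$ preserves the law of $c$, and changes the conditional law of $\Xi$ by flipping the bit $(\ell,j)$. The marginal law of $\Xi$ is thus invariant under every bit flip, and so is uniform. We may therefore analyse our learner with $\xi=\Xi$, although it computes neither $c$ nor the forest.

By Lemma \ref{lem:pairs}, with probability at least $0.99$ a suitable string exists for every $\ell$. In that case $|f(x,\Xi)-\tau(x)|<2^{-b-1}$ for all $x$, so rounding $f(x,\Xi)$ to the nearest multiple of $2^{-b}$ gives exactly $\tau(x)$. The algorithm $\cL$ then receives properly rounded examples of $f$, under the distribution of $(x,\Xi)$ with $x\sim\cD_0$ and $\Xi$ fixed. Its guarantee covers all distributions, including this one. Altogether, with probability at least $0.97$ we have $|h(x,\Xi)-\tau(x)|<1/2$ outside a set of $\cD_0$-mass $1/10$. The returned classifier agrees with $\tau$ outside that set.
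\end{proof}

\section{Concluding remarks and potential extensions}\label{sec:conclusion}

When the leaf values are dissociated, a single real output reveals every linear dependency among the hidden patterns of a sample. We have shown that these dependencies suffice to learn axis aligned and oblique ensembles in polynomial time under every distribution. Three questions remain open.
\begin{itemize}
\item \textbf{The exact precision:} under the LWE assumption, the number of label bits needed lies between $s^{1-\gamma}$ and $O(s^2\log s)$. With our method, going below $s^2$ bits would seem to require a better approximation factor than that of LLL.
\item \textbf{Distributions fixed in advance:} the hard distribution in Theorem \ref{thm:limits} depends on the leaf values, as in the model of \cite{dv}. Our lower bound does not exclude an algorithm which tolerates inverse polynomial noise when the distribution is chosen before the perturbation.
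\item \textbf{Proper learning:} we do not know whether a forest of polynomial size can be recovered efficiently under the DL model.
\end{itemize}

\appendix

\section{Integer relations and one sided spans}\label{app:relations}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Fix a nonzero integer vector $u$ and an index $\ell$ with $u_\ell\ne0$. Conditionally on the other entries of $c$, the event $|\langle u,c\rangle|\le2H\eta$ confines $c_\ell$ to an interval of length at most $4H\eta$. Its probability is therefore at most $4H\eta\phi$. There are at most $(2H+1)^s$ vectors $u$ to consider.
\end{proof}

In this appendix and the next, $M_0$ denotes an invertible $r\times r$ submatrix of $M$. Its entries are $0$ or $1$, so $1\le|\det M_0|\le r!$ and the entries of $M_0^{-1}$ have magnitude at most $(r-1)!$. In particular
\begin{equation}\label{eq:inverse}
\text{each row of }M_0^{-1}\text{ has $\ell_1$ norm at most }s!.
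\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:relate}]
Suppose that $a(x)=Mz$, and let $\Delta=|\det M_0|$, with $\Delta=1$ if $r=0$. By Cramer's rule $\Delta z$ is an integer vector with entries of magnitude at most $s!$. This gives the bounds on $z$. Each entry of $\bar y$ is within $\eta$ of the corresponding entry of $M^Tc$, so
\[
|\langle z,\bar y\rangle-f(x)|=|\langle z,\bar y-M^Tc\rangle|\le s\cdot s!\,\eta\le H\eta.
\]
The left side vanishes for exact labels. This proves part 2.

For part 1, write $a_0=a(x)$ and let $a_1,\dots,a_r$ be the columns of $M$. Put $R=H/(s+1)=2^s(s+2)\,s!$. Take any $v\in L$ with $\|v\|_2\le R$, let $\alpha$ be its coefficients, and set $u=\sum_{j=0}^r\alpha_ja_j$. Then $\|u\|_\infty\le\|\alpha\|_1\le(s+1)R=H$. The last entry of $v$ has magnitude at most $R$ and each label has error at most $\eta$, so
\[
|\langle u,c\rangle|\le\eta R+\eta\|\alpha\|_1\le2H\eta.
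\]
Dissociation forces $u=0$. If $v\ne0$, the independence of $a_1,\dots,a_r$ gives $\alpha_0\ne0$. Hence whenever the test on line 3 succeeds, the vector returned is the coordinate vector of $x$.

It remains to show that the test succeeds when $a(x)=Mz$. The coefficients $\alpha=(\Delta,-\Delta z)$ are integers of magnitude at most $s!$, and $\sum_j\alpha_ja_j=0$. Only the label errors contribute to the last entry of the corresponding lattice vector, which therefore has magnitude at most $(s+1)\,s!$. That vector is nonzero and has length at most
\[
s!\sqrt{(s+1)+(s+1)^2}\le(s+2)\,s!.
\]
So LLL returns a vector of length at most $2^{s/2}(s+2)\,s!\le R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spans}]
Let $z\in E(x)$, and let $\ell$ be a leaf whose box $I_1\times\dots\times I_n$ does not contain $x$. Choose $i$ with $x_i\notin I_i$. As $I_i$ is an interval, its points are all larger than $x_i$ or all smaller. Suppose they are all larger, the other case being symmetric. Every example with $x^t_i\le x_i$ then has $(Mz^t)_\ell=a_\ell(x^t)=0$. Since $z$ is a linear combination of these $z^t$, we get $(Mz)_\ell=0$.

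Now fix one of the partitions. Each column of $M$ has exactly one $1$ among the leaves of this partition, so the entries of $Mz$ at these leaves sum to $\langle\one,z\rangle$. All of these entries vanish except possibly the one at the leaf containing $x$, which must then equal $\langle\one,z\rangle$. This holds for every partition, so $Mz=\langle\one,z\rangle a(x)$.

Finally, as $M$ is injective, the image of $E(x)$ under $M$ is the intersection over $i$ of the subspaces in \eqref{eq:covered}. We have shown that this image lies on the line spanned by $a(x)\ne0$. It is therefore nonzero iff it contains $a(x)$.
\end{proof}

\section{The objective for threshold ensembles}\label{app:objective}

\begin{proof}[Proof of Lemma \ref{lem:objective}]
\emph{Gates in coordinates.} Let $\nu_j\in\{0,1\}^r$ list the values of $g_j$ on the anchors. The rows of $M$ are the vectors $\nu_\ell^T$ with $\ell\in\Lambda$. By Definition \ref{def:thr}, each gate and the constant $1$ are linear functions of the pattern. Thus whenever $a(x)=Mz$,
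\[
\nu_j^Tz=g_j(x),\qquad \one^Tz=1.
\]
As the gates are binary, the linear equations
\[
\one^TY\one=1,\qquad \nu_j^TY\nu_j=\nu_j^TY\one\quad(j\in[k])
\]
hold for $Y=zz^T$ with $z\in\cZ$. They therefore hold on all of $\cP(\cZ)$.

Fix $Y\in\cP(\cZ)$ and define $v_0=Y^{1/2}\one$, $v_j=Y^{1/2}\nu_j$ and $p_j=\nu_j^TY\one$. The equations say that $\|v_0\|_2=1$ and $\|v_j\|_2^2=\langle v_j,v_0\rangle=p_j$. By the Cauchy--Schwarz inequality, $\|v_j\|_2\le1$ and $p_j\in[0,1]$. The entries of $M_0YM_0^T$ are inner products of the $v_j$, so they lie in $[-1,1]$. By \eqref{eq:inverse}, the entries of $Y$ have magnitude at most $(s!)^2$.

Fix also $x,z$ with $a(x)=Mz$, and abbreviate $g_j=g_j(x)$. Put $d_j=|p_j-g_j|$ and $w_j=v_j-g_jv_0$. Checking the cases $g_j=0$ and $g_j=1$ gives
\begin{equation}\label{eq:deviation}
\|w_j\|_2^2=d_j,\qquad |\langle w_j,v_0\rangle|=d_j.
\end{equation}
Each entry of $M_0(Y\one-z)$ has the form $p_j-g_j$. So \eqref{eq:inverse} also gives
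\begin{equation}\label{eq:distance}
\|Y\one-z\|_\infty\le s!\sum_{j=1}^kd_j.
\end{equation}

\emph{Bounded weights.} Gate $j$ is defined by a threshold function on $\{0,1\}^{n+j-1}$. Consider the affine forms which are at least $1$ where that function is $1$, and at most $-1$ where it is $0$. Their coefficients form a nonempty polyhedron whose constraint matrix has full column rank and entries in $\{-1,0,1\}$. This polyhedron has a vertex, and by Cramer's rule the entries of a vertex have magnitude at most $(n+j)!\le B$. Hence there are weights $\theta_j\in\R^{n+1}$ and $\omega_{ji}$, depending only on the ensemble and all bounded by $B$, such that
\[
\beta_j:=\theta_j^T\tilde x+\sum_{i<j}\omega_{ji}g_i\qquad\text{satisfies}\qquad(2g_j-1)\beta_j\ge1.
\]
As $p_j\in[0,1]$, it follows that $(g_j-p_j)\beta_j\ge d_j$.

\emph{One gate.} Define
\[
\Phi_j(x,Y):=(\theta_j^T\tilde x)\,\nu_j^TY\one+\sum_{i<j}\omega_{ji}\,\nu_j^TY\nu_i.
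\]
Since the first entry of $\tilde x$ is $1$, this is a linear function of $\tilde x\otimes Y$, and its coefficients are bounded by $kB$. We have $\Phi_j(x,zz^T)=g_j\beta_j$. Substituting $v_i=g_iv_0+w_i$ gives
\[
\Phi_j(x,Y)=p_j\beta_j+\sum_{i<j}\omega_{ji}\langle v_j,w_i\rangle.
\]
By \eqref{eq:deviation}, $|\langle v_j,w_i\rangle|\le|\langle v_0,w_i\rangle|+|\langle w_j,w_i\rangle|\le d_i+\sqrt{d_id_j}$. Using $B\sqrt{d_id_j}\le\frac{1}{2k}d_j+\frac{kB^2}{2}d_i$ and $2B+kB^2\le C$, we obtain
\begin{equation}\label{eq:onegate}
\Phi_j(x,zz^T)-\Phi_j(x,Y)\ \ge\ d_j-B\sum_{i<j}\Big(d_i+\sqrt{d_id_j}\Big)\ \ge\ \frac12\Big(d_j-C\sum_{i<j}d_i\Big).
\end{equation}

\emph{All gates.} Let $\Phi=\sum_{j=1}^k2(C+1)^{k-j}\Phi_j$. When the inequalities \eqref{eq:onegate} are added with these weights, the coefficient of $d_i$ on the right is
\[
(C+1)^{k-i}-C\sum_{j>i}(C+1)^{k-j}=1.
\]
Thus $\Phi(x,zz^T)-\Phi(x,Y)\ge\sum_id_i$. Let $W^*$ be the tensor of coefficients of $4(s!)^3\Phi$. It depends only on the ensemble and the anchors, and
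\[
\|W^*\|_\infty\le4(s!)^3\cdot k\cdot2(C+1)^k\cdot kB\le\Omega.
\]
The inequality of the lemma now follows from \eqref{eq:distance}.
\end{proof}

\section{Supporting lemmas for Theorems \ref{thm:main} and \ref{thm:limits}}\label{app:support}

\begin{proof}[Proof of Lemma \ref{lem:compress}]
We follow the block argument of \cite{bhmz}. For $J\subseteq[m]$, let $U(J)$ be the set of inputs at which \eqref{eq:covered} fails for some $i$ when only the examples indexed by $J$ are used. This set shrinks as $J$ grows. We may therefore discard fewer than $4ns$ examples and assume that $4ns$ divides $m$ and that $m\ge(6ns+2\ln(1/\delta))/\epsilon$.

For each $i$, scan the sample in increasing order of $x^t_i$, breaking ties by $t$, and mark an example when its pattern is outside the span of those scanned before it. Do the same in decreasing order. At most $2ns$ examples are marked. In each initial segment of each scan, the marked examples have the same span of patterns as the whole segment. Hence $U(J)=U([m])$ whenever $J$ contains all the marked examples. Note also that $U([m])$ contains no sample point, since $x^t$ itself contributes to every span in \eqref{eq:covered} when $x=x^t$.

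Divide $[m]$ in advance into $4ns$ blocks of equal size. Some union $J$ of exactly $2ns$ blocks contains all the marked examples. If $U([m])$ has mass above $\epsilon$, then for this $J$ the set $U(J)$ has mass above $\epsilon$ and contains none of the $m/2$ examples outside $J$. For a fixed $J$ those examples are independent of $U(J)$, so this event has probability at most $e^{-\epsilon m/2}$. There are at most $2^{4ns}$ choices of $J$, and $2^{4ns}e^{-\epsilon m/2}\le(16e^{-3})^{ns}\delta\le\delta$.
\end{proof}

The last proof uses Lueker's theorem \cite{lueker}, in the form stated in \cite[Theorem 1]{cunha}. There is a constant $C_0$ such that, if $\zeta\in(0,1/3)$ and $X_1,\dots,X_l$ are independent and uniform on $[-1,1]$ with $l\ge C_0\log_2(1/\zeta)$, then with probability at least $1-\zeta$ every point of $[-1,1]$ is within $\zeta$ of a subset sum of the $X_j$.

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
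Call the first $T/2$ indices coarse and the others fine, and begin with $\xi_j=0$ at every fine index. If we choose the larger value at each coarse index, the total is a sum of $T$ independent variables in $[-1,1]$ and has mean $T/6$. By Hoeffding's inequality, for $T\ge12$ it is at least $1$ except with probability $e^{-T/288}$. Likewise, choosing the smaller values gives a total of at most $-1$ except with that probability. Switching one choice changes the total by at most $2$. When both events hold, some choice at the coarse indices therefore gives a total $\Sigma$ with $|t-\Sigma|\le1$.

Call a fine index good if $|c_{j,0}|\le1/2$ and $|c_{j,1}-c_{j,0}|\le1/2$. These events are independent and each has probability $1/4$. By Hoeffding's inequality there are at least $T/16$ good indices, except with probability $e^{-T/64}$. Conditionally on the set of good indices, the variables $X_j=2(c_{j,1}-c_{j,0})$ at those indices are independent and uniform on $[-1,1]$.

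Take two disjoint groups of $l=\lfloor T/32\rfloor$ good indices, and put $\zeta=2^{-l/C_0}$, which is below $1/3$ for large $T$. Except with probability $2\zeta$, the subset sums of each group approximate every point of $[-1,1]$ to within $\zeta$, and in particular the point $t-\Sigma$. Set $\xi_j=1$ on such a subset in each group. Each group then adds $(t-\Sigma)/2$ to the total, up to an error of $\zeta/2$, so the final total is within $\zeta$ of $t$. The failure probability is at most $2e^{-T/288}+e^{-T/64}+2\zeta$. Both this and $\zeta$ are at most $2^{-\kappa T}$ for a suitable constant $\kappa>0$ and all large $T$.
\end{proof}

\end{document}
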